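\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection}{1em}{}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\bm{\tau}_{d}}
\newcommand{\tx}{\bm{\tau}_{\bar{x}}}

\title{A Short Proof That Waiting for the Best Signal\\ Is Optimal When Breakdowns Are Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{preusser}. A seller posts prices to buyers who arrive over time. The gains from trade are single-crossing in a hidden state, and one of the buyers' finitely many signals is the most favorable. If the market breaks down at a small enough rate, a seller with commitment power maximizes both profit and surplus by waiting for that signal until an exit time. The proof conditions on the date of the breakdown, which reduces the problem to two static inequalities and yields an explicit bound on the breakdown rate. Short proofs follow that, for small breakdown rates, no equilibrium attains the commitment profit and, under Preusser's additional assumption on values, there is an equilibrium in which some types of the seller exit too late.
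\end{abstract}

\section{Introduction}

This paper revisits the problem of selling a good when nobody knows whether it ought to be sold. In the model of \citet{preusser}, the owner of a house, say, posts prices to a stream of short-lived buyers. A hidden state determines what the house is worth to her and to them, and a sale is desirable only in high states. Everyone holds a noisy signal. The market may break down at any moment. As time passes without a sale, the owner grows pessimistic. She must decide which buyers to sell to and when to give up.

Preusser's main theorem, Theorem~\ref{thm:commitment} below, gives the answer when breakdowns are rare and one buyer signal is more favorable than all others. A seller with commitment power should sell only to a buyer with that signal, and should leave at a date that depends on her own information. This policy maximizes the surplus, and a constant price lets her keep all of it.

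The difficulty lies in the breakdowns. Without them, a comparison of experiments in the manner of \citet{lehmann} shows that other signals are of no use. With them, accepting other signals has a real benefit, since it speeds up trade. The theorem says that this benefit is outweighed for every strategy at once, so that waiting is exactly optimal at a positive breakdown rate.

The proof given here treats the breakdown as a random deadline. Given the deadline, the surplus depends on a strategy only through the total time for which each signal has been accepted. Let $N$ be the time spent accepting other signals before the efficient exit date, capped at one. If the deadline comes before that date, a strategy gains at most $CN$ relative to waiting. If it comes afterwards, the strategy loses at least $cN$. The constants $c,C>0$ do not depend on the strategy. Hence waiting is optimal whenever the odds of an early deadline are below $c/C$. Section~\ref{sec:surplus} carries this out.

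The argument also identifies all maximizers, and it applies to every single-crossing payoff with constants that vary continuously. These two features shorten the analysis without commitment. For small breakdown rates, no equilibrium attains the commitment profit (Theorem~\ref{thm:unattainable}). If, in addition, the seller's value decreases in the state and the prior is not too favorable, there is an equilibrium with a constant price (Theorem~\ref{thm:equilibrium}) in which some types exit too late (Proposition~\ref{prop:late}). These results are all Preusser's. They are proved here under his assumptions and without using any of his lemmas. His results on taxes, equilibrium selection, and comparative statics are not treated.

\paragraph{Related literature.}
The closest work is \citet{preusser}, which contains the only earlier proof known to me. That proof (his Appendix A.3) first changes time to reduce to ``front-loaded'' strategies. It then bounds their total trading time by a contradiction argument along a sequence of vanishing breakdown rates. Finally, it splits the difference in surplus into two terms and estimates each. The present proof needs no time change, no bound on trading times, and no sequence of breakdown rates, and it compares an arbitrary strategy directly with the optimal one.

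Several ingredients come from that paper: cumulative acceptance times, their conversion into an equivalent waiting time at the state where the surplus vanishes, a loss rate similar to $L$ below, and the aim of weighing a gain of order $\lambda$ against that loss. So do the constant price, the deviation in Theorem~\ref{thm:unattainable}, and the fixed point in Theorem~\ref{thm:equilibrium}. The conversion adapts \citet{lehmann}, and the use of single-crossing goes back to \citet{karlin}.

Writing a discounted payoff as an average over deadlines is a standard device. Preusser applies it to the delay that remains after his time change. In search theory, one looks for plans that are optimal for all deadlines simultaneously \citep[Chapter II]{stone}. Waiting need not have that property, because a seller facing a short deadline may want to accept other signals. The new step is to bound the gain at short deadlines and the loss at long deadlines by multiples of the same number.

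\section{Model}\label{sec:model}

The model and the assumptions are those of \citet{preusser}.

\paragraph{States and payoffs.}
The state $\omega\in\R$ has a compactly supported prior $\mu$. Let $\Omega=[\underline\omega,\bar\omega]$ be the convex hull of the support. A sale at price $p$ gives the buyer $v_B(\omega)-p$ and the seller $p-v_S(\omega)$. Without a sale, payoffs are zero. Both values are continuous, $v_B$ is strictly increasing, and $v=v_B-v_S$ is the surplus.

Let $\U$ be the set of continuous $u\colon\Omega\to\R$ that are strictly negative below, and strictly positive above, some state $\omega_u\in(\underline\omega,\bar\omega)$. Note that $\mu$ puts positive mass on both sides of $\omega_u$.

\begin{assumption}\label{as:sc}
The surplus $v$ belongs to $\U$.
\end{assumption}

\paragraph{Information.}
The seller privately observes a type $y\in Y=[\underline y,\bar y]$, whose density $g(y|\omega)$ is positive and continuous in $(y,\omega)$. Each buyer privately observes a signal in a finite set $X$, with $|X|\ge2$. Signal $x$ has probability $f(x|\omega)$, which is positive and continuous in $\omega$. Given the state, the type and the signals are independent.

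\begin{assumption}\label{as:mlr}
The density $g$ is strictly log-supermodular. There is a signal $\bar x$ such that $f(x|\omega)/f(\bar x|\omega)$ is strictly decreasing in $\omega$ for every $x\ne\bar x$.
\end{assumption}

Write $f(\omega)$ for the vector $(f(x|\omega))_{x\in X}$, and put $h(\omega)=f(\bar x|\omega)$. The function $h$ is strictly increasing, because $1/h=\sum_x f(x|\cdot)/h$.

\begin{assumption}\label{as:trade}
$\int_\Omega v(\omega)g(\bar y|\omega)h(\omega)\de\mu(\omega)>0$.
\end{assumption}

Assumptions \ref{as:sc}--\ref{as:trade} are in force throughout.

\paragraph{Arrivals and breakdowns.}
Buyers arrive unobserved at Poisson rate one. Each sees only his signal and the seller's current price and message, and then buys or leaves. The game ends with a sale or at an independent breakdown date $\td$, which is exponential with rate $\lambda\ge0$. If $\lambda=0$, then $\td=\infty$.

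\paragraph{Strategies.}
At date $t$, type $y$ chooses whether to offer the good, $\beta(t,y)\in\{0,1\}$, a price $p(t,y)\in[\min v_B,\max v_B]$, and a costless message $m(t,y)$. A buyer with signal $x$ accepts an offer $(p,m)$ with probability $\alpha(x,p,m)$. All these functions are measurable. Given a profile $\sigma=(\alpha,\beta,p,m)$, define
\[
\gamma_x(t,y)=\beta(t,y)\,\alpha\bigl(x,p(t,y),m(t,y)\bigr),
\qquad
\Gamma_x(t,y)=\int_0^t\gamma_x(r,y)\de r .
\]
The vector $\Gamma(t,y)=(\Gamma_x(t,y))_{x\in X}$ lists the \emph{acceptance times} of the signals. Each coordinate is nondecreasing in $t$ and at most $t$. Absent a breakdown, the good is sold by date $t$ with probability
\[
Q(t|y,\omega)=1-e^{-\Gamma(t,y)\cdot f(\omega)} .
\]

\paragraph{Expected utilities.}
The seller's utility is
\[
V_S(\sigma)=\int_\Omega\int_Y\int_0^\infty\bigl(p(t,y)-v_S(\omega)\bigr)e^{-\lambda t}\de Q(t|y,\omega)\,g(y|\omega)\de y\de\mu(\omega).
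\]
The buyers' utility $V_B(\sigma)$ is the same integral with $v_B-p$ in place of $p-v_S$. The expected surplus is $V=V_B+V_S$. A buyer who uses $\alpha'$ while everyone else follows $\sigma$ obtains\footnote{\citet{preusser} derives this payoff, up to a positive factor, from a uniform belief about the arrival date on a long finite horizon. How the limit is taken does not matter below. We use only that a best reply earns at least zero, and we evaluate \eqref{eq:buyer} only when the seller exits by a bounded date.}
\begin{equation}\label{eq:buyer}
\int_\Omega\int_Y\int_0^\infty (v_B-p)\,\beta\sum_{x\in X}f(x|\omega)\alpha'(x,p,m)\,e^{-\lambda t}(1-Q)\,g\de t\de y\de\mu .
\end{equation}
For $\alpha'=\alpha$, this equals $V_B(\sigma)$.

\paragraph{Solution concept.}
Buyers \emph{best reply} if $\alpha$ maximizes \eqref{eq:buyer}. They can always refuse, so in that case $V_B(\sigma)\ge0$. The \emph{commitment profit} is the supremum of $V_S$ over profiles in which buyers best reply. Such a profile is an \emph{equilibrium} if the seller's strategy also maximizes $V_S$ given $\alpha$.

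\section{The seller's problem with commitment}\label{sec:commitment}

We first maximize the surplus without regard to incentives, and then show that the seller can collect the maximum.

\subsection{Maximizing the surplus}\label{sec:surplus}

Bold letters are random variables. Let $\tx$ be the date at which the first buyer with signal $\bar x$ arrives. Given $\tx=t$ and $\bm y=y$, the posterior is proportional to $g(y|\omega)h(\omega)e^{-th(\omega)}\de\mu(\omega)$. Denote the posterior means of $v_B,v_S,v$ by $\hat v_B(t,y),\hat v_S(t,y),\hat v(t,y)$. They are continuous. For measurable $s\colon Y\to\R_+$, let
\[
T(s)=\{\tx\le s(\bm y)\wedge\td\}
\]
be the event of a sale when type $y$ waits for signal $\bar x$ until date $s(y)$. The candidate exit times and the resulting surplus are
\[
\bar s(y)=\min\{t\ge0:\hat v(t,y)\le0\},
\qquad
\bar V=\E\bigl[v(\bm\omega)\one_{T(\bar s)}\bigr].
\]
The function $\bar s$ is well defined and continuous (Appendix~\ref{app:exit}), and $\bar s(\bar y)>0$ by Assumption~\ref{as:trade}.

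\begin{lemma}\label{lem:surplus}
There is $\bar\lambda>0$, given by \eqref{eq:lambdabar} below, such that for all $\lambda\in[0,\bar\lambda)$ and every profile $\sigma$ we have $V(\sigma)\le\bar V$. Equality holds if and only if, for almost every $y$,
\begin{equation}\label{eq:equality}
\Gamma_x(\cdot,y)\equiv0\ \text{ for all }x\ne\bar x,
\qquad
\Gamma_{\bar x}(\td,y)=\td\wedge\bar s(y)\ \text{ almost surely.}
\end{equation}
\end{lemma}

The rest of this subsection proves the lemma. For $u\in\U$ and a vector $z\in[0,\infty]^X$ of acceptance times, put
\[
W_u(z)=\int_\Omega u\,\bigl(1-e^{-z\cdot f}\bigr)\de\mu,
\qquad
w_u(t)=\int_\Omega u\,\bigl(1-e^{-th}\bigr)\de\mu .
\]
Thus $w_u(t)$ is the value of $W_u$ when only $\bar x$ is accepted, for a time $t$. Since $e^{-\lambda t}=\Pr(\td\ge t)$, Fubini's theorem gives $\int_0^\infty e^{-\lambda t}\de Q(t|y,\omega)=\E[Q(\td|y,\omega)]$. With $u_y=v\,g(y|\cdot)\in\U$, it follows that
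\begin{equation}\label{eq:deadline}
V(\sigma)=\int_Y\E\bigl[W_{u_y}(\Gamma(\td,y))\bigr]\de y,
\qquad
\bar V=\int_Y\E\bigl[w_{u_y}(\td\wedge\bar s(y))\bigr]\de y .
\end{equation}
We compare the two integrands for each $y$. So fix $u\in\U$, and write $W,w$ for $W_u,w_u$. The function $w$ increases strictly up to a date $s_u\ge0$ and decreases strictly afterwards, and $s_{u_y}=\bar s(y)$. This is checked by differentiating $w$ in Appendix~\ref{app:exit}.

\subsubsection{The argument without breakdowns.}
Measure the use of signals other than $\bar x$ by
\[
n(z)=\min\Bigl\{1,\sum_{x\ne\bar x}z_x\Bigr\}.
\]
In state $\omega_u$, accepting $x$ for one unit of time is equivalent to accepting $\bar x$ for $r_x=f(x|\omega_u)/h(\omega_u)$ units. In other states, this exchange changes the cumulative rate of trade by $\delta_x=r_xh-f(x|\cdot)$. Clearly $\delta_{\bar x}=0$. For $x\ne\bar x$, Assumption~\ref{as:mlr} says that $\delta_x$ has the same sign as $u$. The following constants are therefore positive:
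\[
L=\min_{x\ne\bar x}\int_{\{u>0\}}u\,\delta_x\de\mu,
\qquad
c=\min\bigl\{w(s_u)-w(s_u+1),\ Le^{-s_u-1}\bigr\}.
\]

\begin{lemma}\label{lem:static}
For all $z\in[0,\infty]^X$, we have $W(z)\le w(s_u)-c\,n(z)$.
\end{lemma}

\begin{proof}
By continuity, we may take $z$ finite. Let $\xi=z\cdot r$, so that $z\cdot f=\xi h-z\cdot\delta$. Then
\[
w(\xi)-W(z)=\int_\Omega u\,e^{-\xi h}\bigl(e^{z\cdot\delta}-1\bigr)\de\mu\ \ge\ e^{-\xi}\int_{\{u>0\}}u\,(z\cdot\delta)\de\mu\ \ge\ Le^{-\xi}n(z).
\]
For the first inequality, the integrand on the left is nonnegative in every state, so we may drop the states with $u\le0$. In the others, use $h\le1$ and $e^a-1\ge a$. Hence
\[
w(s_u)-W(z)\ \ge\ \bigl[w(s_u)-w(\xi)\bigr]+Le^{-\xi}n(z).
\]
Both terms are nonnegative. If $\xi\ge s_u+1$, the first is at least $c\ge c\,n(z)$. Otherwise, the second is at least $c\,n(z)$.
\end{proof}

\subsubsection{Breakdowns.}
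Lemma~\ref{lem:static} will handle late breakdowns. For early ones, a crude bound is enough. Let $C=\int_\Omega|u|\de\mu$. Accepting signals other than $\bar x$ raises the probability of trade by at most $n(z)$ in each state, because $1-e^{-a}\le\min\{1,a\}$. Therefore
\begin{equation}\label{eq:crude}
W(z)\le w(z_{\bar x})+C\,n(z).
\end{equation}

\begin{lemma}\label{lem:dynamic}
Let $\Gamma\colon\R_+\to\R_+^X$ be nondecreasing, with $\Gamma_{\bar x}(t)\le t$ for all $t$. If
\[
\lambda<\Lambda(u):=\frac{c}{(c+C)(1+s_u)},
\]
then $\E[W(\Gamma(\td))]\le\E[w(\td\wedge s_u)]$. Equality holds if and only if $\Gamma_x\equiv0$ for all $x\ne\bar x$ and $\Gamma_{\bar x}(\td)=\td\wedge s_u$ almost surely.
\end{lemma}

\begin{proof}
Put $N=n(\Gamma(s_u))$, and note that $n(\Gamma(t))$ is nondecreasing in $t$. For $t\le s_u$, use \eqref{eq:crude} and $w(\Gamma_{\bar x}(t))\le w(t)$. For $s_u<t\le\infty$, use Lemma~\ref{lem:static}. This gives
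\[
W(\Gamma(t))-w(t\wedge s_u)\ \le\
\begin{cases}
CN & \text{if } t\le s_u,\\
-c\,n(\Gamma(t))\le-cN & \text{if } t>s_u.
\end{cases}
\]
The first case has probability $\pi=\Pr(\td\le s_u)\le\lambda s_u<c/(c+C)$. Hence
\[
\E[W(\Gamma(\td))]-\E[w(\td\wedge s_u)]\ \le\ \bigl(\pi C-(1-\pi)c\bigr)N\ \le\ 0 .
\]

Suppose equality holds. The coefficient of $N$ is strictly negative, so $N=0$. The second case then forces $n(\Gamma(\td))=0$ almost surely on $\{\td>s_u\}$. Since $\td$ exceeds each finite date with positive probability, $\Gamma_x\equiv0$ for $x\ne\bar x$. Thus $W(\Gamma(\td))=w(\Gamma_{\bar x}(\td))$. The only maximizer of $w$ on $[0,\td]$ is $\td\wedge s_u$, which gives the other condition. The converse is immediate.
\end{proof}

The bound $\Lambda(u)$ is positive, and it is continuous in $u$ (Appendix~\ref{app:exit}). As $Y$ is compact,
\begin{equation}\label{eq:lambdabar}
\bar\lambda:=\min_{y\in Y}\Lambda(u_y)>0 .
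\end{equation}
Lemma~\ref{lem:surplus} now follows by applying Lemma~\ref{lem:dynamic} to each $y$ in \eqref{eq:deadline}.\qed

\subsection{Extracting the surplus}\label{sec:profit}

Call $s\colon Y\to\R_+$ an \emph{exit rule} if it is continuous and not identically zero. Suppose each type $y$ waits for signal $\bar x$ until $s(y)$. A buyer with signal $x$ who finds the good on offer then values it at
\[
P_x(s)=\frac{\int_\Omega v_B\,f(x|\cdot)\,\nu\de\mu}{\int_\Omega f(x|\cdot)\,\nu\de\mu},
\quad\text{where}\quad
\nu(\omega)=\int_Y\int_0^{s(y)}e^{-(\lambda+h(\omega))t}g(y|\omega)\de t\de y>0 .
\]
Write $P(s)=P_{\bar x}(s)$. Since $\Pr(T(s)\,|\,\omega)=h(\omega)\nu(\omega)$, we have $P(s)=\E[v_B(\bm\omega)\,|\,T(s)]$. Define the profile $\sigma[s]$ as follows.
\begin{itemize}
\item Type $y$ offers the good exactly at the dates $t\le s(y)$, at the price $P(s)$. All types always send the same message.
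\item A buyer with signal $x$ accepts a price if and only if it is at most $P_x(s)$.
\end{itemize}

\begin{theorem}\label{thm:commitment}
For all $\lambda\in[0,\bar\lambda)$, the commitment profit equals $\bar V$, the largest expected surplus of any profile. It is attained by $\sigma[\bar s]$. In this profile, buyers best reply, and the price $\bar p=\E[v_B(\bm\omega)\,|\,T(\bar s)]$ is accepted if and only if the buyer's signal is $\bar x$.
\end{theorem}

The upper bound is Lemma~\ref{lem:surplus}. It is attained because $\bar p$ leaves a buyer with signal $\bar x$ indifferent, and every other buyer is more pessimistic. Appendix~\ref{app:commitment} verifies this.

\section{Equilibria}\label{sec:equilibria}

Under commitment, the price is the buyers' value averaged over all dates of sale. This average exceeds their value at the exit date of some type (Lemma~\ref{lem:last} in Appendix~\ref{app:last}). That one observation drives both Theorem~\ref{thm:unattainable} and Proposition~\ref{prop:late}.

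\subsection{No equilibrium attains the commitment profit}

\begin{theorem}\label{thm:unattainable}
If $\lambda\in[0,\bar\lambda)$, there is no equilibrium in which the seller's utility is $\bar V$.
\end{theorem}

By \eqref{eq:equality}, such an equilibrium would contain an offer at a price of at least $\bar p$ that only buyers with signal $\bar x$ accept. Some types would gain by keeping that offer open beyond their efficient exit times.

\subsection{An equilibrium with a constant price}

\begin{assumption}\label{as:eq}
The seller's value $v_S$ is strictly decreasing, and $\E[v_B(\bm\omega)]<\max v_S$.
\end{assumption}

\begin{theorem}\label{thm:equilibrium}
Let Assumption~\ref{as:eq} hold. There is $\lambda^*>0$ such that, for each $\lambda\in[0,\lambda^*)$, there are a price $p^*$ and an exit rule $s^*$ with
\begin{equation}\label{eq:fixed}
p^*=P(s^*),\qquad s^*(y)=\min\{t\ge0:\hat v_S(t,y)\ge p^*\}\quad\text{for all }y\in Y,
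\end{equation}
for which $\sigma[s^*]$ is an equilibrium. The rule $s^*$ is nondecreasing, and strictly increasing where it is positive. The price $p^*$ is accepted if and only if the buyer's signal is $\bar x$, and no higher price is accepted.
\end{theorem}

No deviation earns more than $p^*-v_S$ from a sale, and this payoff belongs to $\U$. The seller's incentives therefore follow from Lemma~\ref{lem:dynamic}.

\subsection{Late exits}

Let $y_0=\inf\{y:\bar s(y)>0\}$.

\begin{proposition}\label{prop:late}
Let Assumption~\ref{as:eq} hold, and let a price $p^*$ and an exit rule $s^*$ satisfy \eqref{eq:fixed}. Then $s^*>\bar s$ on a nonempty open set of types. If $v_B$ and $v_S$ are affine on the support of $\mu$, then $s^*>\bar s$ on all of $[y_0,\bar y]$.
\end{proposition}

For $\lambda<\min\{\bar\lambda,\lambda^*\}$, these types thus stay in the market longer in equilibrium than is efficient.

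\appendix

\section{Proofs: commitment}

\subsection{The exit time}\label{app:exit}

\begin{lemma}\label{lem:exit}
For $u\in\U$, the date $s_u=\min\{t\ge0:w_u'(t)\le0\}$ exists, with $w_u'>0$ before it and $w_u'<0$ after it. Both $s_u$ and $\Lambda(u)$ are continuous on $\U$ in the uniform norm.
\end{lemma}

\begin{proof}
We have
\[
e^{th(\omega_u)}w_u'(t)=\int_\Omega u\,h\,e^{t(h(\omega_u)-h)}\de\mu .
\]
Since $h$ is strictly increasing, the integrand is strictly decreasing in $t$ for every $\omega\ne\omega_u$, and it tends to $-\infty$ for $\omega<\omega_u$. So the integral decreases strictly to $-\infty$, which proves the first claim.

For small $\varepsilon>0$, the strict signs of $u$ at $\omega_u\pm\varepsilon$ and of $w_u'$ at $s_u\pm\varepsilon$ survive small uniform changes in $u$. (Ignore $s_u-\varepsilon$ if $s_u=0$.) Hence $\omega_u$ and $s_u$ are continuous. So are $L$, $c$, $C$, and $\Lambda$, by their formulas.
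\end{proof}

The derivative $w'_{u_y}(t)$ is a positive multiple of $\hat v(t,y)$. Hence $\bar s(y)=s_{u_y}$, and $\bar s$ is well defined and continuous.

\subsection{Proof of Theorem \ref{thm:commitment}}\label{app:commitment}

We use Chebyshev's covariance inequality. Let $\eta$ be a nondegenerate probability measure on $\Omega$. Let $k$ and $\ell$ be continuous, with $k$ strictly increasing and $\ell$ positive and strictly decreasing. Then
\begin{equation}\label{eq:cheb}
\frac{\int k\ell\de\eta}{\int\ell\de\eta}<\int k\de\eta ,
\end{equation}
because $\iint(k(\omega)-k(\omega'))(\ell(\omega)-\ell(\omega'))\de\eta(\omega)\de\eta(\omega')<0$.

\begin{lemma}\label{lem:buyers}
For every exit rule $s$ and $x\ne\bar x$, we have $P_x(s)<P(s)$. In $\sigma[s]$, buyers best reply, trade occurs exactly in the event $T(s)$, and $V_B=0$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:cheb} with $\de\eta\propto h\nu\de\mu$, $k=v_B$, and $\ell=f(x|\cdot)/h$ to get $P_x(s)<P(s)$. So the posted offer $(P(s),m)$ is accepted only after signal $\bar x$, and trade occurs in the event $T(s)$. The payoff \eqref{eq:buyer} becomes
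\[
\sum_{x\in X}\alpha'(x,P(s),m)\,\bigl(P_x(s)-P(s)\bigr)\int_\Omega f(x|\cdot)\,\nu\de\mu .
\]
This is at most zero, and it is zero under the prescribed strategy.
\end{proof}

Whenever buyers best reply, $V_S\le V\le\bar V$ by Lemma~\ref{lem:surplus}. By Lemma~\ref{lem:buyers}, they do best reply in $\sigma[\bar s]$, and there $V_S=V=\bar V$.\qed

\section{Proofs: equilibria}

\subsection{The value at the exit date}\label{app:last}

Raising $t$ or lowering $y$ reweights the posterior by a strictly decreasing function of the state. By \eqref{eq:cheb}, $\hat v_B$ is therefore strictly decreasing in $t$ and strictly increasing in $y$. Under Assumption~\ref{as:eq}, the same is true of $-\hat v_S$.

Let $\rho>0$ be the joint density of $(\tx,\bm y)$. The price $P(s)$ is the average of $\hat v_B$ over the region $\{(t,y):t<s(y)\}$ with weights $e^{-\lambda t}\rho(t,y)$.

\begin{lemma}\label{lem:last}
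For every exit rule $s$, some type $y$ has $s(y)>0$ and $P(s)>\hat v_B(s(y),y)$.
\end{lemma}

\begin{proof}
Otherwise, $\hat v_B(t,y)>\hat v_B(s(y),y)\ge P(s)$ throughout a region on which $\hat v_B$ averages to $P(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unattainable}}

Suppose $\sigma$ is an equilibrium with $V_S(\sigma)=\bar V$. Since $V_B\ge0$ and $V\le\bar V$, we have $V_B=0$ and $V=\bar V$. Thus \eqref{eq:equality} holds for almost every $y$, with two consequences.

First, the probability of a sale in each state is that of $T(\bar s)$. As $V_B=0$, the mean price conditional on a sale is $\bar p$. So sales at prices of at least $\bar p$ have positive probability.

Second, for almost all $(t,y)$, we have $\gamma_x(t,y)=0$ for $x\ne\bar x$. If $\lambda>0$, then $\Gamma_{\bar x}(t,y)=t\wedge\bar s(y)$ for almost all $(t,y)$, and so $\gamma_{\bar x}\in\{0,1\}$ almost everywhere.

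The date and type at which a sale occurs have a density. Hence there is an offer with a price of at least $\bar p$ that is rejected after every $x\ne\bar x$ and accepted after $\bar x$ with some probability $a>0$, where $a=1$ if $\lambda>0$. For any bounded measurable $s\colon Y\to\R_+$, the seller can make this offer until date $s(y)/a$ and earn at least
\[
\Pi(s)=\E\bigl[(\bar p-v_S(\bm\omega))\one_{T(s)}\bigr]=\int_Y\int_0^{s(y)}\bigl(\bar p-\hat v_S(t,y)\bigr)e^{-\lambda t}\rho(t,y)\de t\de y .
\]
We have $\Pi(\bar s)=\bar V$. By Lemma~\ref{lem:last}, some type $y$ with $\bar s(y)>0$ satisfies
\[
\bar p>\hat v_B(\bar s(y),y)=\hat v_S(\bar s(y),y).
\]
The integrand of $\Pi$ is thus positive near $(\bar s(y),y)$. Since $\bar s$ is continuous, slightly extending the exit times on a small interval of types containing $y$ gives $\Pi>\bar V$. This is a profitable deviation, a contradiction.\qed

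\subsection{Proof of Theorem \ref{thm:equilibrium}}

Let $p_0=\hat v_S(0,\bar y)$, which lies strictly between $\min v_S$ and $\max v_S$. For $p\in(p_0,\max v_S)$, the function $u_{p,y}=(p-v_S)g(y|\cdot)$ belongs to $\U$. By Lemma~\ref{lem:exit}, its exit time
\[
s^p(y)=\min\{t\ge0:\hat v_S(t,y)\ge p\}
\]
is finite and continuous in $(p,y)$. Since $\hat v_S$ is strictly decreasing in $y$, the time $s^p(y)$ is nondecreasing in $y$, and strictly increasing where positive. Also $s^p(\bar y)>0$, so $s^p$ is an exit rule.

Let $B(p,\lambda)$ be the price $P(s^p)$ at breakdown rate $\lambda$. It is continuous in $(p,\lambda)$, and it is an average of $\hat v_B$ over the region $\{\hat v_S<p\}$. As $p\downarrow p_0$, this region shrinks to the point $(0,\bar y)$, by the strict monotonicity of $\hat v_S$. As $p\uparrow\max v_S$, it grows to $\R_+\times Y$. Assumptions \ref{as:trade} and \ref{as:eq} then give
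\[
\lim_{p\downarrow p_0}B(p,0)=\hat v_B(0,\bar y)>p_0,
\qquad
\lim_{p\uparrow\max v_S}B(p,0)=\E[v_B(\bm\omega)]<\max v_S .
\]
Pick $p_1<p_2$ in $(p_0,\max v_S)$ with $B(p_1,0)>p_1$ and $B(p_2,0)<p_2$. Choose $\lambda^*>0$ so small that both inequalities persist for $\lambda<\lambda^*$, and that $\lambda^*\le\Lambda(u_{p,y})$ on the compact set $[p_1,p_2]\times Y$.

For $\lambda<\lambda^*$, the intermediate value theorem yields $p^*\in[p_1,p_2]$ with $B(p^*,\lambda)=p^*$. Then $s^*=s^{p^*}$ satisfies \eqref{eq:fixed}. By Lemma~\ref{lem:buyers}, buyers best reply in $\sigma[s^*]$, accept $p^*$ only after signal $\bar x$, and accept no higher price. As in \eqref{eq:deadline}, a seller strategy that induces acceptance times $\Gamma$ therefore earns at most
\[
\int_Y\E\bigl[W_{u_{p^*,y}}(\Gamma(\td,y))\bigr]\de y\ \le\ \int_Y\E\bigl[w_{u_{p^*,y}}(\td\wedge s^*(y))\bigr]\de y ,
\]
where the inequality is Lemma~\ref{lem:dynamic}. The right side is the seller's utility in $\sigma[s^*]$.\qed

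\subsection{Proof of Proposition \ref{prop:late}}

By Lemma~\ref{lem:last} and \eqref{eq:fixed}, some type $y$ with $s^*(y)>0$ satisfies
\[
\hat v_S(s^*(y),y)=p^*>\hat v_B(s^*(y),y).
\]
So $\hat v(\cdot,y)$ is strictly negative at $s^*(y)$, and hence also slightly earlier. Thus $\bar s(y)<s^*(y)$. By continuity, the same holds for nearby types.

In the affine case, $\hat v=\kappa(\hat v_S)$ for a strictly decreasing affine function $\kappa$, and the display shows that $\kappa(p^*)<0$. Since $\hat v$ increases in $y$, we have $\bar s>0$ on $(y_0,\bar y]$. So $\hat v(\bar s(y),y)=0$ there, and also at $y_0$ by continuity. For $y\ge y_0$, it follows that $\kappa(\hat v_S(\bar s(y),y))>\kappa(p^*)$, that is, $\hat v_S(\bar s(y),y)<p^*$. Because $\hat v_S$ increases in $t$, this means $s^*(y)>\bar s(y)$.\qed

\end{document}
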